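# Computational Investment Strategies in Distributed Computing: A Dichotomy for Concave Solving Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic game of Dhamal et al., in which players with bounded power arrive, depart, and compete to solve a problem. Its Markov perfect equilibria are known when the solving rate is constant or proportional to the total power $X$. We determine how far these results extend among concave rates that are piecewise smooth and efficiently computable, considering pure strategies. We first show that every rate $\min\{\gamma X,\beta\}$ admits an explicit equilibrium that is independent of the arrival and departure rates. We then show that no other rate in this class has this property. Moreover, for each of the other rates, it is PSPACE-hard to decide whether a given player, in a given state, invests all of its power or none. This includes $X^\alpha$ for every rational $\alpha\in(0,1)$. The lower bound uses heterogeneous costs and capacities written in binary. It holds without arrivals, and it persists for approximate equilibria with exponentially small error.

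## 1 Introduction

Providers of computational power join and leave a distributed system while it works on a problem. A provider who invests more is likelier to collect the reward, and pays more for its computation. It may also bring the run to an earlier end, and so give up what it could have earned after its competitors left. The weight of this last effect depends on how the solving rate grows with the total power. Duplicated work and communication overhead make diminishing returns a natural assumption.

Dhamal et al. [1] solve the resulting game in two scenarios. The solving rate is $\gamma X$ in Scenario 1 and a constant $\beta$ in Scenario 2, where $X$ is the total power. In both, the equilibrium is given by a simple rule that ignores the arrival and departure rates, although there are exponentially many states. They suggest that this independence could fail for non-linear rates, and leave such rates for future work.

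In this paper, we settle the question for concave rates that are *regular*, meaning piecewise $C^3$ with efficiently computable values and derivatives.

- If the rate is *capped linear*, that is, $\min\{\gamma X,\beta\}$, there is an explicit equilibrium that ignores the arrival and departure rates (Proposition 1). The two scenarios are the cases $\beta=\infty$ and $\gamma=\infty$.
- For every other regular concave rate, the game can evaluate any quantified Boolean formula (Proposition 2). So computing one player's investment in one state is PSPACE-hard, even for approximate equilibria with exponentially small error. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, equilibrium policies also lack polynomial-size circuits.
- For the rates $X^\alpha$ and $\beta+\gamma X$ without arrivals, polynomial space suffices for approximate equilibria (Proposition 3), so the lower bound is tight there.
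- Every regular concave rate that is not capped linear has games whose equilibria depend on the departure rates. For $X^\alpha$, a policy that ignores them can be held to a fraction of the optimal utility that tends to zero as $\alpha\uparrow1$ (Proposition 4).

Thus, unless $\mathrm P=\mathrm{PSPACE}$, the exponents $0$ and $1$ treated in [1] are the only tractable rational exponents in $[0,1]$.

### 1.1 Preliminaries

**Markov Perfect Equilibrium (MPE).** A policy assigns an investment to each state. A profile of policies is an MPE [4] if no player can gain, from any state, by changing its policy. It is an $\varepsilon$-MPE if no player can gain more than $\varepsilon$. All policies in this paper are pure.

**Quantified Boolean Formulas.** We use formulas
$$\Phi(z_1,\dots,z_d)=\mathsf Q_{d+1}z_{d+1}\cdots\mathsf Q_nz_n\;F(z_1,\dots,z_n),$$
where $d<n$, each $\mathsf Q_k$ is $\exists$ or $\forall$, and $\mathsf Q_{d+1}=\exists$. Here $F$ is a conjunction of distinct clauses, each on three distinct variables. Deciding truth for $d=0$ is PSPACE-complete [5]. The same reduction shows that, for any language in PSPACE, its words of length $d$ are defined by such a formula of size polynomial in $d$.

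### 1.2 Related Work

The closest work is [1], whose two scenarios are developed further in [2], [3]. It describes the general analysis as intractable because a large matrix must be inverted, but gives no lower bound. Lee and Wilde [6] study innovation races with flow costs, where a continuation value enters the investment decision as it does here. Cornes and Hartley [7] solve static contests through share functions, which we use in Section 3.

He et al. [8] show that static Tullock contests with concave power production functions are efficiently solvable. They also show that equilibrium existence becomes NP-complete when many players have elasticities in $(1,2]$. Bichler et al. [9] prove PPAD-completeness for contests with discrete efforts and general costs. Deng et al. [10] and Daskalakis et al. [11] prove PPAD-hardness for stochastic games with explicitly listed states.

Papadimitriou [12] and Papadimitriou and Tsitsiklis [13] obtain PSPACE-hardness for stochastic control problems with compact descriptions. Liberatore [14] rules out small circuits for optimal policies of succinct decision processes, under a complexity assumption. From this line of work we take the idea of evaluating quantifiers by backward induction. We also use the standard encoding of constraints as digits of a subset sum [15].

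These reductions rely on non-concave payoffs, on discrete actions, or on transitions that the reduction can design. In our hard games, each player's problem in each state is strictly concave, and players interact through one sum. No action affects who arrives or departs, and the solving rate is fixed in advance. To the best of our knowledge, no complexity lower bound was known for this game, for any rate.

## 2 Our Model

We use the model of [1], with the reward normalized to $1$ and a general solving rate.

**Players.** Each player $i\in\mathcal U$ has a cost $c_i>0$ per unit of power and time, and a capacity $\overline x_i>0$. It arrives at rate $\lambda_i\ge0$ when absent, and departs at rate $\mu_i\ge0$ when present. Fixed players supply a constant power $\ell>0$. As computational inputs, these numbers are rationals in binary.

**States and Strategies.** The state is the set $S$ of players present. Player $i\in S$ invests $x_i^{(S)}\in[0,\overline x_i]$, and absent players invest nothing. We write
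$$X^{(S)}=\ell+\sum_{j\in S}x_j^{(S)},\qquad Y_i^{(S)}=X^{(S)}-x_i^{(S)},\qquad [t]_0^{e}=\min\{\max\{t,0\},e\}.$$

**Solving Rate.** The problem is solved at rate $\Gamma(X^{(S)})$, and player $i$ then wins with probability $x_i^{(S)}/X^{(S)}$. The function $\Gamma:(0,\infty)\to(0,\infty)$ is fixed and concave. Hence $\Gamma$ is non-decreasing, and $g(X)=\Gamma(X)/X$ is non-increasing.

We call $\Gamma$ *regular* if it is $C^3$ outside a finite set and, at each rational point outside this set, $\Gamma,\Gamma',\Gamma''$ can be computed to $\nu$ bits in time polynomial in $\nu$. We call it *capped linear* if $\Gamma(X)=\min\{\gamma X,\beta\}$ for some $\gamma,\beta\in(0,\infty]$, not both infinite.

**Utility Function.** Define
$$(\mathcal Qf)(S)=\sum_{j\notin S}\lambda_j\big(f(S\cup\{j\})-f(S)\big)+\sum_{j\in S}\mu_j\big(f(S\setminus\{j\})-f(S)\big),$$
$$H_i(x,Y,V)=x\big(g(x+Y)-c_i\big)-\Gamma(x+Y)\,V .$$
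The expected utility $R_i$, given by Equation (1) of [1], is the unique solution of
$$H_i\big(x_i^{(S)},Y_i^{(S)},R_i^{(S)}\big)+(\mathcal QR_i)(S)=0. \tag{1}$$
The termination rate is at least $\Gamma(\ell)>0$. So, by standard dynamic programming [16], the best response utility $\hat R_i$ is the unique solution of
$$\max_x H_i\big(x,Y_i^{(S)},\hat R_i^{(S)}\big)+(\mathcal Q\hat R_i)(S)=0, \tag{2}$$
where $x$ ranges over the investments available in $S$. A policy is a best response if and only if it attains this maximum in every state.

We often use the *maximum principle*: $\mathcal Qf\le0$ at a maximum of $f$, and $\mathcal Qf\ge0$ at a minimum. Applied to (2), it gives
$$0\le\hat R_i^{(S)}\le\min\{1,\overline x_i/\ell\}. \tag{3}$$

## 3 Capped Linear Rates: Analysis of MPE

Let $\Gamma(X)=\min\{\gamma X,\beta\}$ and $K=\beta/\gamma$. For finite $\beta$, let $\phi_i(X)=[X-c_iX^2/\beta]_0^{\overline x_i}$. We begin with a version of Lemma 1 of [1].

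**Lemma 1.** *If $c_i<\gamma$, then $R_i^{(S)}\le1-c_i/\gamma$ for every state and policy profile.*

*Proof.* Since $g\le\gamma$ and $x_ig(X)\le\Gamma(X)$, we have $x_i(g(X)-c_i)\le\Gamma(X)(1-c_i/\gamma)$. Apply (1) at a maximum of $R_i$. ∎

**Proposition 1.** *The following profile is an MPE for all arrival and departure rates. In state $S$, only the players in $S'=\{i\in S:c_i<\gamma\}$ invest. With sums taken over $S'$:*

1. *If $\ell+\sum\overline x_i\le K$, player $i$ invests $\overline x_i$.*
2. *Otherwise, if $\ell+\sum\phi_i(K)<K$, it invests $\phi_i(K)+t(\overline x_i-\phi_i(K))$, where $t\in(0,1)$ makes the total power equal to $K$.*
3. *Otherwise, it invests $\phi_i(\hat X)$, where $\hat X\ge K$ is the unique positive solution of $\ell+\sum\phi_i(X)=X$.*

*If $\gamma$ and $\beta$ are rational or infinite, these investments can be computed to $\nu$ bits in time polynomial in $\nu$ and the input size.*

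*Proof.* For finite $\beta$, the function $(\ell+\sum\phi_i(X))/X$ is continuous and decreases strictly from $\infty$ to $0$. So $\hat X$ is well defined, is at least $K$ in Case 3, and can be found by bisection.

A player with $c_i\ge\gamma$ never makes a positive profit, so investing nothing is optimal for it. For $i\in S'$, we show that its investment maximizes $H_i(\cdot,Y_i^{(S)},R_i^{(S)})$. Then $R_i$ solves (2).

Where the total power is below $K$, the slope of $H_i$ is $\gamma-c_i-\gamma R_i^{(S)}$, which is non-negative by Lemma 1. This settles Case 1. In the other cases $X^{(S)}\ge K$, and the same inequality lets us consider only deviations that keep the total at least $K$.

On this range $H_i$ is concave. At total power $X$, its slope is
$$\frac{\beta}{X^2}\Big(X-\frac{c_iX^2}{\beta}-x\Big).$$
In Case 3, the definition of $\phi_i$ is therefore the optimality condition. In Case 2, the investment is the left endpoint of the range. Either it equals $\overline x_i$, or it is at least $K-c_iK^2/\beta$, so that the slope is non-positive. It is optimal in both situations. ∎

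To see why this works, note that
$$\partial_xH_i=g(X)+xg'(X)-c_i-\Gamma'(X)V. \tag{4}$$
A player looks ahead only if $\Gamma'>0$, and its return per unit of power falls with competition only if $g'<0$. A capped linear rate never has both properties at the same point. We next show that a single point with both is enough for hardness.

## 4 Other Concave Rates: Analysis of MPE

In Sections 4.1–4.4, $\Gamma$ is regular, concave, and not capped linear, and $\mu>0$ is a fixed rational. We build a game with one large player and many small ones. Some small players depart at random, and their capacities encode the state. The others stay, and together they respond to the total power according to a function of our choice. The large player looks ahead, and so carries information from later states to earlier ones.

### 4.1 An Operating Point

**Lemma 2.** *There is a rational $X_*$, outside the exceptional set of $\Gamma$, with $\Gamma'(X_*)>0$ and $g'(X_*)<0$.*

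*Proof.* By concavity, $X\Gamma'(X)/\Gamma(X)\in[0,1]$. We need a point where it lies in $(0,1)$. If there is no such rational point, continuity makes it identically $0$ or identically $1$ on each interval between exceptional points. On each interval, $\Gamma$ is then constant or proportional to $X$. Concavity places the constant pieces last, and continuity makes $\Gamma$ capped linear. ∎

A star denotes evaluation at $X_*$. For a small rational $b>0$, set
$$Y_*=X_*-b,\qquad \delta=\frac{b|g'_*|}{1-b\Gamma'_*/\Gamma_*},\qquad c_0=g_*-\delta,\qquad R_*=\frac{b\delta}{\Gamma_*}.$$
For a player $0$ with cost $c_0$, substitution at $(x,Y,V)=(b,Y_*,R_*)$ gives
$$H_0=0,\qquad\partial_xH_0=0,\qquad\partial_YH_0=-\delta,\qquad\partial_VH_0=-\Gamma_*. \tag{5}$$
Define also
$$A=2+\frac{bg''_*-\Gamma''_*R_*}{g'_*},\qquad\kappa=\frac{\delta\,\Gamma'_*}{\Gamma_*|g'_*|},\qquad p=\frac1{A+1},$$
$$\rho=\Gamma_*(1+\kappa p),\qquad\omega=\frac{\kappa(1-p)}{1+\kappa p}.$$
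As $b\to0$, we have $p\to1/3$ and $\kappa,\omega\to0^+$. So we can fix $b$ such that $\delta,c_0,p,\omega>0$, such that $\Gamma$ is $C^3$ around $I=[X_*-2b,X_*+2b]\subset(0,\infty)$, and such that
$$p(1+\omega)\le\tfrac12, \tag{6}$$
$$2g'(X)+xg''(X)-\Gamma''(X)V\le g'_*, \tag{7}$$
$$g(X)+xg'(X)-\Gamma'(X)V\ge\tfrac34g_* \tag{8}$$
for all $X\in I$, $x\in[0,3b]$ and $V\in[0,3b/(X_*-2b)]$. The left side of (7) is $\partial_x^2H_i$. Since $0<R_*<b/X_*$, it follows from (5) and (7) that $b$ is the unique maximizer of $H_0(\cdot,Y_*,R_*)$ on $[0,2b]$.

### 4.2 Reducing the Game to One Equation

**The Equation.** Let $M$ be a set with positive integer weights $w_j$ of total $W$. For $T\subseteq M$, let
$$L(T)=\sum_{j\in T}w_j,\qquad(\mathcal Q_0f)(T)=\mu\sum_{j\in T}\big(f(T\setminus\{j\})-f(T)\big),$$
and let $G=\rho(\rho-\mathcal Q_0)^{-1}$. This is the stochastic matrix describing which elements remain at an exponential time of rate $\rho$. Thus $G(T,T')=0$ unless $T'\subseteq T$. In that case, with $m=|T|$ and $m'=|T'|$, summing over the orders of departure gives
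$$G(T,T')=\frac{\rho\,(m-m')!\,\mu^{m-m'}}{\prod_{i=m'}^m(\rho+i\mu)}. \tag{9}$$
Since $\mathcal Q_0L=-\mu L$, we have $GL=\frac{\rho}{\rho+\mu}L$.

Take a finite family of intervals $[\theta_j-e_j,\theta_j]\subseteq[-1,W+1]$, with $e_j>0$ and with no point interior to more than two of them. Put
$$\psi(\xi)=\xi-(W+1)+\sum_j[\theta_j-\xi]_0^{e_j}. \tag{10}$$
The slope of $\psi$ at $\xi$ is one minus the number of intervals containing $\xi$, so $\psi$ is $1$-Lipschitz. Consider the following equation for a function $\xi:2^M\to\mathbb R$:
$$\xi=L+p\,(f+\omega Gf),\qquad\text{where } f(T)=\psi(\xi(T)). \tag{11}$$
By (6), the right side is a $\frac12$-contraction in the maximum norm. Let $\xi^\circ$ be its fixed point.

**The Game.** Choose $a$ so that $ap\big(1+\frac{\omega\rho}{\rho+\mu}\big)=1$. For a scale $\eta>0$, the *nominal game* has $\ell=Y_*-\eta(W+1)$, no arrivals, and the players in Table 1.

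*Table 1: Players of the nominal game*

| Player | Cost | Capacity | Departure rate |
|---|---|---|---|
| leader (player $0$) | $c_0$ | $2b$ | $0$ |
| a transient for each $j\in M$ | $g_*/2$ | $\eta aw_j$ | $\mu$ |
| a regulator for each interval $j$ | $g_*+\eta g'_*\theta_j$ | $\eta e_j$ | $0$ |

A *realization* is any game on these players in which $\ell$ and every cost, capacity, arrival rate and departure rate is within $\eta^2$ of its nominal value. This slack will allow rounding.

We identify $T\subseteq M$ with the state consisting of $T$, the leader, and all regulators. Let $B=W+|\mathcal U|$. We write $\tilde O(t)$ for a quantity of absolute value at most $CB^Ct$, where $C$ depends only on $\Gamma$ and $\mu$. We call $\eta$ *small* if $\eta\le1/(CB^C)$ for a sufficiently large such $C$.

**Lemma 3.** *For small $\eta$, every realization has an MPE. In every $\eta^4$-MPE, each regulator $j$ in each state $T$ invests within $\tilde O(\eta^2)$ of a number of the form*
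$$\big[\eta(\theta_j-\xi^\circ(T))+\tilde O(\eta^2)\big]_0^{\overline x_j}.$$
*In every exact MPE, its investment is itself of this form.*

*Proof.* For small $\eta$, every feasible total power lies in $I$, and every capacity is at most $3b$. By (3) and (7), the function $H_i(\cdot,Y_i^{(S)},\hat R_i^{(S)})$ is strongly concave. Let $\hat x_i^{(S)}$ be its unique maximizer. The value $\hat R_i$ is continuous in the policy profile, and hence so is $\hat x$. Brouwer's theorem gives a profile with $x=\hat x$, which is an MPE.

Now fix an $\eta^4$-MPE. By (1),
$$H_i(x_i,Y_i,\hat R_i)+\mathcal Q\hat R_i=(\mathcal Q-\Gamma(X))(\hat R_i-R_i)=\tilde O(\eta^4).$$
Comparing with (2) and using strong concavity gives $x_i=\hat x_i+\tilde O(\eta^2)$. In an exact MPE, $x_i=\hat x_i$.

From here on we consider only the states $T\subseteq M$. On these, $\mathcal Q\hat R_i=\mathcal Q_0\hat R_i+\tilde O(\eta^2)$, by (3). So the maximum principle applies among these states, up to an error $\tilde O(\eta^2)$.

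*Transients.* By (4) and (8), $\partial_xH_j>0$. So each transient present invests $\eta aw_j+\tilde O(\eta^2)$.

*The leader.* The other players have total capacity $\tilde O(\eta)$, so $Y_0=Y_*+\tilde O(\eta)$. At a state maximizing $\hat R_0$, Equation (2) gives
$$\max_{x\in[0,2b]}H_0(x,Y_*,\hat R_0)\ge-\tilde O(\eta).$$
With the nominal cost, the left side vanishes at $R_*$, and decreases in its last argument at rate at least $\Gamma(X_*-2b)$. Hence $\hat R_0\le R_*+\tilde O(\eta)$. At a state minimizing $\hat R_0$, taking $x=b$ in (2) gives $\Gamma_*(R_*-\hat R_0)\le\tilde O(\eta)$.

So $\hat R_0=R_*+\tilde O(\eta)$ in every state $T$. By (5) and (7), $\hat x_0=b+\tilde O(\eta)$, which is an interior point. We may therefore write
$$X=X_*+\eta\xi,\qquad Y_0=Y_*+\eta y,\qquad\hat R_0=R_*+\eta\frac{g'_*}{\Gamma'_*}v,$$
where $\xi,y,v$ are functions of $T$ of size $\tilde O(1)$. Then $\hat x_0=b+\eta(\xi-y)+\tilde O(\eta^2)$. Expanding the condition $\partial_xH_0=0$ by means of (4) gives
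$$(g'_*+bg''_*-\Gamma''_*R_*)\,\xi+g'_*(\xi-y)-g'_*v=\tilde O(\eta).$$
Expanding (2) by means of (5) gives
$$-\delta y+\frac{g'_*}{\Gamma'_*}(\mathcal Q_0-\Gamma_*)v=\tilde O(\eta).$$
These two relations read
$$A\xi=y+v+\tilde O(\eta),\qquad(\Gamma_*-\mathcal Q_0)v=\Gamma_*\kappa y+\tilde O(\eta). \tag{12}$$

*Regulators.* Whatever regulator $j$ invests, the total power is $X_*+\tilde O(\eta)$. So both its margin $g-c_j$ and its investment are $\tilde O(\eta)$. The maximum principle and (3) give $\hat R_j=\tilde O(\eta^2)$. By (4), the slope of $H_j$ at $\hat x_j$ is
$$\partial_xH_j=g'_*(\eta\xi+\hat x_j-\eta\theta_j)+\tilde O(\eta^2).$$
The optimality condition can be written as $\hat x_j=[\hat x_j+\partial_xH_j/|g'_*|]_0^{\overline x_j}$. Hence
$$\hat x_j=\big[\eta(\theta_j-\xi)+\tilde O(\eta^2)\big]_0^{\overline x_j}. \tag{13}$$

*Combining the relations.* Let $u=aL+\psi(\xi)$. Adding $\ell$ and the investments of the small players, and using (10), gives $y=u-\xi+\tilde O(\eta)$. The first part of (12) now yields
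$$\xi=p(u+v)+\tilde O(\eta),\qquad y=(1-p)u-pv+\tilde O(\eta).$$
The second part becomes $(\rho-\mathcal Q_0)v=\rho\omega u+\tilde O(\eta)$, so $v=\omega Gu+\tilde O(\eta)$. Thus $\xi=p(u+\omega Gu)+\tilde O(\eta)$.

By the choice of $a$, this says that $\xi$ satisfies (11) up to $\tilde O(\eta)$. The contraction property gives $\xi=\xi^\circ+\tilde O(\eta)$. Substituting in (13) completes the proof. ∎

### 4.3 Encoding a Formula

Equation (11) averages over all later states, whereas a quantifier should see only the next step. We arrange for the unwanted states to occur in pairs of opposite sign, so that their contributions cancel exactly.

**Blocks.** Let $\Phi$ be as in Section 1.1. The set $M$ consists of:

- a *variable block* for each $i=1,\dots,n$, with four elements labeled $1,2,3,4$;
- a *sign block* for each $k=d,\dots,n+1$, with two elements labeled $1,2$.

Give each block its own position in base $11$. The weight of an element is its label times the corresponding power of $11$. There are no carries, so each digit of $L(T)$ is the sum of the labels present in one block.

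In a variable block, digit $10$ means that all four elements are present. Digit $5$ means $\{1,4\}$, read as *true*, or $\{2,3\}$, read as *false*. Digits $1$ and $2$ mean $\{1\}$ and $\{2\}$. The former is contained only in the true pair, and the latter only in the false pair.

**Layers.** For $d\le k\le n+1$, a set $T$ is in *layer $k$* if its digits are as follows.

- Sign blocks below $k$ have digit $0$, and sign block $k$ has digit $1$ or $2$. Sign block $k+1$, if it exists, has digit $2$. All higher sign blocks have digit $3$.
- If $k\le n$, variable blocks $i\le k$ have digit $5$, and the others have digit $10$.
- If $k=n+1$, there is a clause whose positive variables have digit $2$ and whose negated variables have digit $1$. All other variable blocks have digit $5$.

Put $\sigma(T)=+1$ if sign block $k$ has digit $2$, and $\sigma(T)=-1$ otherwise. The value $L(T)$ determines whether $T$ is in a layer, which layer it is in, and its sign. Each layer $k\le n$ has two values of $L$, and layer $n+1$ has two per clause. Every set in layer $k$ has $6n-4k+2$ elements.

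A *child* of a set in layer $k$ is a subset of it in layer $k+1$. Every child has sign $+1$. A set in layer $k\le n$ assigns values to $z_1,\dots,z_k$. For $k<n$, its two children are the two extensions of this assignment. For $k=n$, it has one child for each clause that the assignment violates.

Call a set in layer $k\le n$ *true* if its assignment satisfies $\mathsf Q_{k+1}z_{k+1}\cdots\mathsf Q_nz_nF$. Call every set in layer $n+1$ true. Let $N(T)$ count the true children of $T$. A set in layer $k$ is then true if and only if $N(T)\in[n_k^-,n_k^+]$, where
$$[n_k^-,n_k^+]=\begin{cases}[1,2]&\text{if }k<n\text{ and }\mathsf Q_{k+1}=\exists,\\ [2,2]&\text{if }k<n\text{ and }\mathsf Q_{k+1}=\forall,\\ [0,0]&\text{if }k\ge n.\end{cases}$$

**Response Function.** For $k\le n$, let $q_k\in(0,1)$ be the value of (9) at $m=6n-4k+2$ and $m'=m-4$. Set
$$h_{n+1}=\tfrac1{40},\qquad h_k=\tfrac14\,p\,\omega\,q_k\,h_{k+1}.$$
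For each value $t$ of $L$ on layer $k$, with sign $\sigma$, take the trapezoid
$$\xi\mapsto\sigma\max\{0,\;h_k-\operatorname{dist}(\xi,P_t)\},\qquad P_t=\big[t+(4n_k^--1)h_k,\;t+(4n_k^++1)h_k\big].$$
Its support lies in $[t-\frac14,t+\frac14]$. So the supports are disjoint, and the sum $\psi_0$ of the trapezoids has slopes in $\{-1,0,1\}$.

Let $t_*$ be the value of $L$ on layer $d$ with sign $+1$. Cut $[-1,W+1]$ at the breakpoints of $\psi_0$ and at $t_*+h_d$. For a piece on which the slope is $s$, put $1-s$ copies of that piece in the family of intervals. The function $\psi$ in (10) then equals $\psi_0$ on $[-1,W+1]$, since the two have the same slopes and both vanish at $W+1$.

As $n_d^-=1$, the support of the trapezoid for $t_*$ begins at $t_*+2h_d$. So $[t_*+h_d,t_*+2h_d]$ is a piece of slope zero. We call its regulator the *probe*.

**Lemma 4.** *For $T$ in layer $d$ with sign $+1$, we have $\xi^\circ(T)\ge t_*+4h_d$ if $T$ is true, and $\xi^\circ(T)=t_*$ otherwise.*

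*Proof.* Define $f(T)=\sigma(T)h_k$ for true sets in layer $k$, and $f(T)=0$ for all other sets. Put $\xi=L+p(f+\omega Gf)$. We show that $\psi(\xi(T))=f(T)$ for all $T$, which implies $\xi=\xi^\circ$.

By (6), $|\xi-L|\le1/80$. So only a trapezoid with $t=L(T)$ can contribute to $\psi(\xi(T))$. If $T$ is in no layer, there is none, and $\psi(\xi(T))=0=f(T)$.

Let $T$ be in layer $k$. We split $(Gf)(T)$ according to the layer $j$ of the subset $T'\subseteq T$.

- If $j<k$, there is no such subset, since sign block $j$ is empty in $T$.
- If $j=k$, the only subset is $T$ itself, by cardinality.
- If $j=k+1$, the children contribute $q_kh_{k+1}N(T)$.
- If $j\ge k+2$, both elements of sign block $j$ are in $T$. Exchanging them pairs off the subsets in layer $j$. The exchange preserves size and truth, and reverses the sign. By (9), the total contribution is zero.

Therefore
$$\xi(T)=L(T)+4h_kN(T)+p\big(1+\omega G(T,T)\big)f(T). \tag{14}$$
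If $T$ is true, the last term is at most $h_k/2$ in absolute value, and $N(T)\in[n_k^-,n_k^+]$. So $\xi(T)\in P_{L(T)}$ and $\psi(\xi(T))=\sigma(T)h_k$. If $T$ is not true, the last term vanishes, and $\xi(T)$ is at distance at least $3h_k$ from $P_{L(T)}$. So $\psi(\xi(T))=0$.

Hence $\xi=\xi^\circ$. The claim follows from (14) with $k=d$, because there $T$ is true exactly when $N(T)\ge1$. ∎

### 4.4 The Lower Bound

**Proposition 2.** *Fix a regular concave $\Gamma$ that is not capped linear, and a rational $\mu>0$. From a formula $\Phi$, one can construct in polynomial time a game, a player $\pi$, a rational $\varepsilon>0$ in binary, and a polynomial-time map $z\mapsto S_z$ from $\{0,1\}^d$ to states, with the following properties.*

1. *The game has an MPE.*
2. *In every MPE, player $\pi$ invests nothing in state $S_z$ if $\Phi(z)$ is true, and invests $\overline x_\pi$ if $\Phi(z)$ is false.*
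3. *In every $\varepsilon$-MPE, its investment is within $\overline x_\pi/4$ of this amount.*

*The game can be chosen to have no arrivals and all departure rates in $\{0,\mu\}$. Alternatively, it can be chosen to have all arrival and departure rates positive.*

*Proof.* Use the weights and intervals of Section 4.3. Let $\pi$ be the probe, and let $S_z$ be the state in layer $d$ with sign $+1$ and assignment $z$.

There are polynomially many players, and $B=2^{O(n)}$. By (9), $q_k=\Omega(n^{-5})$, so $h_d\ge2^{-O(n\log n)}$. We can therefore choose a small power of two $\eta$, with $\log(1/\eta)$ polynomial in $n$, such that $\eta^2$ and both error terms in Lemma 3 are at most $\eta h_d/10$. Set $\varepsilon=\eta^4$.

The nominal parameters are obtained from the constants $\Gamma_*,\Gamma'_*,\Gamma''_*$ by polynomially many arithmetic operations. All intermediate values are at most exponentially large, and all divisors are bounded away from zero. By regularity, we can compute a rational realization in polynomial time. We either keep the nominal rates, or replace every zero rate by $\eta^2$. Lemma 3 gives an MPE.

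The probe has $\theta_\pi=t_*+2h_d$ and $\overline x_\pi\in[0.9\,\eta h_d,\;1.1\,\eta h_d]$. By Lemma 4, the quantity $\theta_\pi-\xi^\circ(S_z)$ equals $2h_d$ if $\Phi(z)$ is false, and is at most $-2h_d$ if $\Phi(z)$ is true. The clipped number in Lemma 3 is thus exactly $\overline x_\pi$ or $0$, respectively. The remaining error in an $\varepsilon$-MPE is at most $\eta h_d/10<\overline x_\pi/4$. ∎

In the *investment problem* for $\Gamma$, we are given a game, a state, and a player. We are promised that an MPE exists, and that the player either invests nothing in every MPE or invests its capacity in every MPE. We must decide which.

**Corollary 1.** *Let $\Gamma$ be regular and concave. If it is capped linear, with rational or infinite $\gamma$ and $\beta$, the investment problem is solvable in polynomial time. If it is not capped linear, the problem is PSPACE-hard. In the latter case, unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, there is a family of games with equilibria in which no circuit of size polynomial in the game's description computes player $\pi$'s policy in any MPE, even to within $\overline x_\pi/4$.*

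*Proof.* The first claim follows from Proposition 1, and the second from Proposition 2 with $d=0$. For the third, take formulas defining a PSPACE-complete language at each length $d$. Small circuits for $\pi$'s policy, composed with $z\mapsto S_z$, would decide that language. ∎

In [1], each player's policy is carried out by software configured in advance. The last claim shows that, under the stated assumption, even unlimited preparation cannot produce software that is both compact and fast. The difficulty comes from one player's foresight. The transients invest everything, and by (13) each regulator follows, up to a small error, an elementary rule in terms of the total power.

### 4.5 A Matching Upper Bound

**Proposition 3.** *Let $\Gamma(X)=X^\alpha$ with rational $\alpha\in(0,1)$, or $\Gamma(X)=\beta+\gamma X$ with rational $\beta,\gamma>0$. For a game without arrivals and a rational $\varepsilon>0$ in binary, there is an $\varepsilon$-MPE whose investments in any given state can be computed in polynomial space.*

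*Proof.* Put $s=x/X<1$. For the two rates, $\partial_x^2H_i$ equals
$$(\alpha-1)X^{\alpha-2}\big(2(1-s)+\alpha(s-V)\big)\qquad\text{and}\qquad-2\beta(1-s)/X^2,$$
respectively. Both are negative for $V\le1$.

We recursively compute investments and estimates $\tilde R_i^{(S)}\in[0,1]$, with $\tilde R_i^{(S)}=0$ for $i\notin S$. Suppose that the estimates for all states $S\setminus\{j\}$ are given. For each investment profile in $S$, Equation (2) at $S$ has a unique solution in $[0,1]$, and this solution is continuous in the profile. The maximizer in (2) is unique as well. By Brouwer's theorem, some profile and estimates satisfy (1) and (2) at $S$ exactly.

The left sides of these equations have at most exponentially large Lipschitz constants. So a deterministic search over a grid with polynomially many bits per coordinate finds a point where both are at most $\varepsilon\Gamma(\ell)/2$ in absolute value. The maximum in (2) is also evaluated on a grid. The recursion has depth at most $|\mathcal U|$, and so uses polynomial space. Being deterministic, it defines a single policy profile.

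By the maximum principle, both $R_i$ and $\hat R_i$ are within $\varepsilon/2$ of $\tilde R_i$. Hence this profile is an $\varepsilon$-MPE. ∎

For these rates and without arrivals, it is therefore PSPACE-complete to distinguish whether a player invests at most $1/4$, or at least $3/4$, of its capacity in every $\varepsilon$-MPE.

## 5 Effect of the Departure Rate

The preceding lower bound concerns high accuracy. We now show that independence from the departure rate fails unconditionally, and that for power rates the resulting loss can be large.

**Proposition 4.**

1. *For every regular concave $\Gamma$ that is not capped linear, there is a one-player game in which no policy is optimal both for departure rate $0$ and for some positive departure rate.*
2. *Let $\Gamma(X)=X^\alpha$ with $0<\alpha<1$, and let $\tau(\alpha)=1-\alpha(1-\alpha)^{(1-\alpha)/\alpha}$. For every $\tau'>\tau(\alpha)$, there are a one-player game and two departure rates such that no policy earns a fraction $\tau'$ of the optimal utility under both.*

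*Proof.* For the first part, take the leader alone, with $\ell=Y_*$ and no arrivals. If $\mu=0$, its optimal utility is $R_*$, and its unique optimal investment is $b$. If $\mu>0$, investing $b$ yields $R=b\delta/(\Gamma_*+\mu)<R_*$. Then $\partial_xH_0(b,Y_*,R)=\Gamma'_*(R_*-R)>0$, so $b$ is not optimal.

For the second part, take unit cost, unit capacity, and no arrivals. The utility of investing $x$ is
$$U_\mu(x)=\frac{x\big((x+\ell)^{\alpha-1}-1\big)}{(x+\ell)^\alpha+\mu}.$$
The function $P(x)=x^\alpha-x$ increases up to $x_*=\alpha^{1/(1-\alpha)}$, where it attains its maximum $P_*=(1-\alpha)x_*^\alpha$. Let $x_1=P_*^{1/\alpha}<x_*$. Then
$$1-x_1^{1-\alpha}=P(x_1)/P_*=\tau(\alpha).$$
If $x\ge x_1$, then $U_0(x)\le\tau(\alpha)$, whereas $U_0(\sqrt\ell)\to1$ as $\ell\to0$. If $x\le x_1$, then $\mu U_\mu(x)\le P(x)\le\tau(\alpha)P_*$, whereas $\mu U_\mu(x_*)\to P_*$ as $\ell\to0$ and $\mu\to\infty$. It suffices to take $\ell$ small, with departure rates $0$ and a large $\mu$. ∎

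We have $\tau(0.5)=0.75$, $\tau(0.9)\approx0.30$, and $\tau(0.99)\approx0.055$, and $\tau(\alpha)\to0$ as $\alpha\uparrow1$. Yet at $\alpha=1$, a policy that ignores the departure rate is exactly optimal. So the worst-case guarantee of Scenario 1 is discontinuous in the exponent.

## 6 Future Work

Our hard games use exponentially small differences in costs and capacities, and our hardness result does not cover constant or inverse-polynomial $\varepsilon$. It would be useful to know whether such coarser equilibria can be computed efficiently. One could also ask whether the lower bound survives when capacities never bind, and whether polynomial space still suffices when players can return. Finally, rates with increasing returns remain to be classified.

## References

[1] S. Dhamal, W. Ben-Ameur, T. Chahed, E. Altman, A. Sunny, and S. Poojary, "A stochastic game framework for analyzing computational investment strategies in distributed computing," arXiv:1809.03143, 2018.

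[2] S. Dhamal et al., "Strategic investments in distributed computing: A stochastic game perspective," *J. Parallel Distrib. Comput.*, vol. 169, pp. 317–333, 2022.

[3] S. Dhamal et al., "A game theoretic framework for distributed computing with dynamic set of agents," *Ann. Oper. Res.*, vol. 336, no. 3, pp. 1871–1904, 2024.

[4] E. Maskin and J. Tirole, "Markov perfect equilibrium: I. Observable actions," *J. Econ. Theory*, vol. 100, 2001.

[5] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *Proc. STOC*, 1973.

[6] T. Lee and L. L. Wilde, "Market structure and innovation: A reformulation," *Q. J. Econ.*, vol. 94, 1980.

[7] R. Cornes and R. Hartley, "Asymmetric contests with general technologies," *Econ. Theory*, vol. 26, 2005.

[8] Y. He, F. Yao, Y. Yu, X. Qiu, M. Li, and H. Xu, "The complexity of Tullock contests," arXiv:2412.06444, 2024.

[9] M. Bichler, A. Ghosh, and R. Sahitaj, "Computing equilibria in discrete Tullock contests," arXiv:2612.35232, 2026.

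[10] X. Deng, N. Li, D. Mguni, J. Wang, and Y. Yang, "On the complexity of computing Markov perfect equilibrium in general-sum stochastic games," arXiv:2109.01795, 2021.

[11] C. Daskalakis, N. Golowich, and K. Zhang, "The complexity of Markov equilibrium in stochastic games," arXiv:2204.03991, 2022.

[12] C. H. Papadimitriou, "Games against nature," *J. Comput. Syst. Sci.*, vol. 31, 1985.

[13] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, 1999.

[14] P. Liberatore, "On polynomial sized MDP succinct policies," *J. Artif. Intell. Res.*, vol. 21, 2004.

[15] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, 1972.

[16] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
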